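# An Asymptotically Optimal Randomized Approximation Algorithm for Packing a Sparse Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding a maximum-weight copy of a given pattern graph in a complete graph with nonnegative edge weights. Maximum triangle packing is the case where the pattern consists of disjoint triangles. For every constant $\epsilon>0$ and all sufficiently large $d$, we give a randomized polynomial-time algorithm with expected ratio $(1-\epsilon)/d$ for patterns of arboricity at most $d$. It also applies to the general maximum quadratic assignment problem on such patterns. Unless $NP\subseteq BPP$, the ratio $(1+\epsilon)/d$ is unattainable for every fixed $d\ge2$. Under the same assumption, the best possible ratio for patterns of maximum degree $\Delta$ is $(2\pm o(1))/\Delta$ as the constant $\Delta$ grows.

## 1 Introduction

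An instance of the *maximum pattern packing problem* (MPP for short) consists of a graph $H$, called the *pattern*, and a complete graph $G$ with nonnegative edge weights and at least as many vertices as $H$. The task is to find a heaviest subgraph of $G$ isomorphic to $H$. Disjoint triangles as the pattern give maximum triangle packing. Other patterns give path packing, cycle packing, clustering with given sizes, and the maximum traveling salesman problem. If each edge of $H$ may have its own nonnegative weight function on $G$, we obtain the *maximum quadratic assignment problem* (MaxQAP for short) in Lawler's form [8]. For unrestricted patterns, no constant ratio is achievable even for MPP, unless $NP$ has randomized quasi-polynomial-time algorithms [10].

Most algorithmic work treats one pattern at a time. For triangles, Hassin and Rubinstein [6] passed the ratio $\frac12$, and Chen, Tanahashi and Wang [3] reached about $0.523$. The ratio $\frac23-\epsilon$ now follows from a recent set packing algorithm [16]. Less is known when we are only promised that the pattern is sparse. A matching argument gives $1/(\Delta+1)$ for MPP with maximum degree $\Delta$. The star packing methods of Nagarajan and Sviridenko [12] and of Makarychev, Manokaran and Sviridenko [10] give $\Omega(1/d)$ for arboricity $d$. They lose a constant factor because pattern vertices compete for the vertices of $G$.

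We determine the best possible ratio asymptotically. For every constant $\epsilon>0$ and all sufficiently large $d$, not necessarily constant, our algorithm achieves an expected ratio of $(1-\epsilon)/d$ for MaxQAP whenever $H$ can be oriented with all outdegrees at most $d$. This covers patterns of arboricity $d$, and it gives $(2-\epsilon)/\Delta$ for large maximum degree $\Delta$. Conversely, suppose that $NP\not\subseteq BPP$. Then even MPP with weights 0 and 1 admits neither the ratio $(1+\epsilon)/d$ for any fixed arboricity $d\ge2$, nor the ratio $(2+\epsilon)/\Delta$ for large fixed $\Delta$.

The result has two consequences. First, it identifies what an efficient algorithm can guarantee on a general sparse pattern, namely one edge for each vertex. Second, it shows that the requirement of disjointness is asymptotically free. If pattern vertices may share an image, MaxQAP becomes a binary constraint satisfaction problem. For that problem, the threshold $(2\pm o(1))/\Delta$ was established by Lee and Manurangsi [9] under the Unique Games Conjecture, and by Minzer and Zheng [11] without it. The algorithm there solves a forest exactly. This is impossible for MPP, which is hard to approximate within some constant even when the pattern is a path. Nevertheless, the same threshold holds.

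Our algorithm develops an idea of [3], where a matching is replaced by a $b$-matching so that each vertex has several candidate edges during a random marking process. We repeat the marking in many small rounds, in the manner of Rödl's nibble [14] and its weighted form [7]. The candidates of each round are generated by the choices of the previous round. We control their congestion by conditioning a linear program on whole paths, as Bateni, Charikar and Guruswami [2] did for arborescences.

The results concern worst-case patterns of large arboricity or degree, and we do not estimate how large $d$ must be. They do not improve the ratio for triangles. Indeed, patterns with components of bounded size are easier than our lower bound: for them, the ratio $\frac13$ follows from the welfare maximization algorithm of [4].

## 2 Basic Definitions

All patterns are simple graphs. Let $I=V(H)$, and call the vertices of $G$ *sites*. An *embedding* is an injection $f$ from $I$ to the sites. In MaxQAP, each edge $\{i,j\}$ of $H$ has a table of nonnegative weights, and it contributes the entry indexed by $(f(i),f(j))$ to the weight $w(f)$.

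The *density* $d(H)$ is the least integer $d$ such that $H$ has an orientation with all outdegrees at most $d$. It equals the maximum of $\lceil |E(H')|/|V(H')|\rceil$ over the subgraphs $H'$ of $H$ [5], and an optimal orientation can be found by network flows. In particular, $d(H)$ is at most the arboricity of $H$ and at most $\lceil\Delta/2\rceil$.

A *resource* is a pattern vertex or a site. A *placement* is a pair $(i,v)$ consisting of a pattern vertex and a site. A *partial embedding* is a set of placements, no two of which share a resource. Since weights are nonnegative, every partial embedding extends to an embedding without losing weight.

We write $\Pr[A\mid B]$ and $\mathcal E[X\mid B]$ for conditional probability and conditional expectation.

## 3 Sketch of the Known Approaches

In Sections 3 through 5, fix an instance of MaxQAP and an optimal embedding $\mathcal Opt$. Fix a constant $\epsilon\le\frac17$ such that $1/\epsilon$ is an integer, and put
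$$h=\epsilon^4,\qquad L=(1-\epsilon)/h .$$
Let $d_0$ be a sufficiently large constant depending on $\epsilon$, and put
$$d=\max\{d(H),d_0\},\qquad \delta=1/\sqrt d .$$
If $|I|\le d_0$, we solve the instance by enumeration. So we may assume $|I|>d$.

Orient $H$ with outdegrees at most $d$. For each $i\in I$, choose a set $\Gamma(i)\subseteq I\setminus\{i\}$ of exactly $d$ vertices that includes all out-neighbors of $i$. For an out-neighbor $j$, let $w_{ij}(u,v)$ be the weight of $\{i,j\}$ when $i$ is placed at $u$ and $j$ at $v$. For the other $j\in\Gamma(i)$, let $w_{ij}=0$.

The algorithm of [10] rounds the linear relaxation of Adams and Johnson [1]. We use its Sherali–Adams extension [15], which has a variable $x(\sigma)\ge0$ for each partial embedding $\sigma$ with $|\sigma|\le L$. We require $x(\emptyset)=1$ and, for every $\sigma$ with $|\sigma|<L$ and every resource $r$,
$$\sum_{e\ni r}x(\sigma\cup\{e\})\le x(\sigma),\quad\text{with equality if $r\in I$ and $\sigma$ does not use $r$.}\tag{1}$$
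The sum is over the placements $e$ that contain $r$ and share no resource with $\sigma$. The objective is to maximize
$$\sum_{i\in I}\sum_{j\in\Gamma(i)}\sum_{u\ne v}w_{ij}(u,v)\,x(\{(i,u),(j,v)\}).\tag{2}$$
The program has polynomial size. Let $x$ be an optimal solution and $z$ its value. Every embedding gives a feasible solution, so $z\ge w(\mathcal Opt)$.

The equalities in (1) let us sum out the sites of any vertices of $\sigma$. In particular, $x(\sigma')\le x(\sigma)$ whenever $\sigma\subseteq\sigma'$. We abbreviate $x(\{e\})$ to $x(e)$.

Our algorithm computes two embeddings $P_1$ and $P_2$ and returns the heavier one. The first comes from ordinary independent rounding. Each $i\in I$ independently proposes at most one site, choosing $u$ with probability $x(i,u)/3$. We accept every proposal whose site was proposed only once, and extend the result to an embedding $P_1$.

Call a placement $e$ *heavy* if $x(e)>\delta$. Let $\beta z$ be the total of those terms in (2) that involve a heavy placement.

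**Lemma 1.** $\mathcal E[w(P_1)]\ge \frac{\delta}{27}\beta z$.

*Proof.* Let $u\ne v$. With probability $x(i,u)x(j,v)/9$, vertex $i$ proposes $u$ and vertex $j$ proposes $v$. By (1), the other vertices avoid both sites with probability at least $\frac13$. If one of the two placements is heavy, then $x(i,u)x(j,v)\ge\delta\,x(\{(i,u),(j,v)\})$. □

The known way to treat the remaining terms is to place some vertices first and then attach each of the others to one chosen neighbor [10]. This loses constant factors twice. The vertices placed first gain no edge of their own, and a constant fraction of the proposals may collide. We must avoid both losses.

## 4 New Computation of $P_2$

The computation rests on two ideas. First, we place the vertices in $L$ rounds, about an $h$ fraction in each, and attach each new vertex to one placed in the preceding round. Thus only the first round gains no edges.

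Second, we do not decide in advance to which neighbor a vertex is attached. About $hd$ members of $\Gamma(i)$ are placed in the preceding round, and each offers sites to $i$. Even when most sites are occupied, many offers remain. We compensate for the lost offers by accepting the remaining ones with larger probability.

We begin by eliminating the heavy placements.

1. For each heavy placement $(i,u)$, create $d$ new sites, called the *copies of $u$ for $i$*. All weights involving a copy are 0. For a partial embedding $\sigma$ into the enlarged set of sites with $|\sigma|\le L$, define $y(\sigma)$ as follows.
   - (a) If $\sigma$ contains a heavy placement, or puts a vertex on a copy made for another vertex, let $y(\sigma)=0$.
   - (b) Otherwise, let $k$ be the number of copies used by $\sigma$, and obtain $\bar\sigma$ by replacing them with their originals. Let $y(\sigma)=d^{-k}x(\bar\sigma)$, where $x(\bar\sigma)=0$ if $\bar\sigma$ uses a site twice.

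**Lemma 2.** *The vector $y$ is feasible for the relaxation on the enlarged set of sites. Its value is $(1-\beta)z$, and $y(e)\le\delta$ for every placement $e$.*

*Proof.* The last two claims are immediate. We check (1). If $y(\sigma)=0$, then $y$ vanishes on all extensions of $\sigma$, so assume $y(\sigma)>0$. If $r\in I$, the $d$ terms for the copies of a site add up to the term they replace. If $r$ is an original site, we have only deleted terms from the constraint for $\bar\sigma$ and scaled it by $d^{-k}$. If $r$ is a copy, at most one term is nonzero, and that term is at most $y(\sigma)$. □

From now on, copies count as sites. A *chain* of length $l$, where $1\le l\le L$, is a sequence
$$\nu=((i_1,v_1),\dots,(i_l,v_l))$$
with $2l$ distinct resources such that $y(\nu)>0$ and $i_{t-1}\in\Gamma(i_t)$ for $2\le t\le l$. Its *ends* are the two resources $i_l$ and $v_l$. Its *parent* $\nu^-$ is obtained by deleting the last placement. Define the *mass* $\mu(\nu)$ and the number $c(\nu)$ by
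$$\mu(\nu)=\frac{h\,y(\nu)}{d^{\,l-1}},\qquad \mu(\emptyset)=1,\qquad c(\nu)=\frac{\mu(\nu)}{\mu(\nu^-)} .$$
We have $c(\nu)\le h\delta$ if $l=1$ and $c(\nu)\le 1/d$ otherwise, so always $c(\nu)\le\delta$. For a resource $r$, let $b(r)=\sum_{e\ni r}y(e)\le1$.

We aim to mark each chain with probability close to its mass. The next lemma shows that this puts the right load on every resource and that no single choice affects this load much.

**Lemma 3.** *Let $r$ be a resource, and consider only chains of a fixed length $l$.*

1. *The chains with end $r$ have total mass between $(1-L^2/d)\,h\,b(r)$ and $h\,b(r)$.*
2. *For each resource $r'\ne r$, the chains with end $r$ that contain $r'$ have total mass at most $L\delta$.*
3. *For each chain $\sigma$ of length $s$ with $1\le s<l$, the chains with end $r$ and prefix $\sigma$ have total mass at most $\mu(\sigma)/d$.*
4. *If $l\ge2$, $j\in\Gamma(i)$ and $u\ne v$, the chains finishing with $(j,v),(i,u)$ have total mass at least $(1-L^2/d)\,\frac hd\,y(\{(i,u),(j,v)\})$.*

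*Proof.* Start a random walk at $i_l=i$, and choose $i_{t-1}$ uniformly from $\Gamma(i_t)$ for $t=l,\dots,2$. Each possible walk has probability $d^{-(l-1)}$. Whatever happened before, a step reaches a prescribed vertex with probability at most $1/d$. Hence the walk repeats a vertex with probability at most $L^2/d$, even given its first step.

Summing out the other sites, we see that the chains with last placement $(i,u)$ have mass $h\,y(i,u)$ times the probability that the walk repeats no vertex. This gives Statement 1. Prescribing the first step and its site gives Statement 4.

For Statement 2, the chains whose other end is $r'$ have mass at most $h\delta$. For a fixed $t<l$, the chains with last placement $e$ and $t$-th placement $e'$ have mass at most $\frac hd\,y(\{e,e'\})$. Summing over $e\ni r$ and $e'\ni r'$ gives at most $h/d$, by two applications of (1). Now sum over $t$.

For Statement 3, fix the last placement $e$. There are at most $d^{\,l-s-1}$ choices for $i_{l-1},\dots,i_{s+1}$, so the mass is at most $h\,d^{-s}y(\sigma\cup\{e\})$. By (1), the sum over $e\ni r$ is at most $h\,d^{-s}y(\sigma)=\mu(\sigma)/d$. □

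We can now give the rest of the computation.

2. For each resource $r$, let $\phi_0(r)=1$. For $l=1,\dots,L$, let
$$\lambda_l(r)=\frac{h\,b(r)}{\phi_{l-1}(r)},\qquad \phi_l(r)=\phi_{l-1}(r)\exp(-\lambda_l(r)).$$
(*Comment:* We have $\phi_l(r)\ge\phi_{l-1}(r)-h$. Hence $\phi_l(r)\ge\epsilon$ and $\lambda_l(r)\le\epsilon^3$.)

3. For each chain $\nu$ of length $l$ with ends $i$ and $v$, let
$$\rho(\nu)=\frac{c(\nu)}{\phi_{l-1}(i)\,\phi_{l-1}(v)}.$$
(*Comment:* $\rho(\nu)\le c(\nu)/\epsilon^2\le\delta/\epsilon^2$.)

4. Declare all resources *free* and the empty sequence *marked*. For $l=1,\dots,L$, perform the following round.
   - (a) Call a chain of length $l$ *active* if its parent is marked and both of its ends are free.
   - (b) Mark each active chain $\nu$ independently with probability $1-\exp(-\rho(\nu))$.
   - (c) Declare the ends of the newly marked chains no longer free.

5. Call a marked chain *isolated* if it shares no end with another marked chain. Take the last placements of all isolated chains, discard those that use copies, and extend the rest to an embedding $P_2$ into $G$.

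There are polynomially many chains, so these steps take polynomial time. We treat the marking probabilities as exact. Computing them to polynomially many bits changes the output distribution by an exponentially small amount.

We will show that any bounded number of chains and resources behave almost independently. The error has to be multiplicative, because much of the weight may lie on very unlikely chains.

An *$l$-test* is a pair $(S,Q)$ with the following properties:

- $S$ is a set of chains of length at most $l$, closed under taking nonempty prefixes.
- $Q$ is a set of resources.
- The $2|S|$ ends of the chains in $S$ and the members of $Q$ are all distinct. We call them the *resources of the test*.

The *size* of the test is $|S|+|Q|$. Let $B_l(S,Q)$ be the event that, after round $l$, all chains in $S$ are marked and all members of $Q$ are free. Write
$$c(S)=\prod_{\nu\in S}c(\nu),\qquad \phi_l(Q)=\prod_{r\in Q}\phi_l(r),\qquad \lambda_l(Q)=\sum_{r\in Q}\lambda_l(r).$$
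Let $W_l(Q)$ be the sum of $\rho(\nu)$ over the chains $\nu$ that are active in round $l$ and have an end in $Q$.

In the rest of this section, $o(1)$ refers to $d\to\infty$. The rate of convergence and the constants in $O(\cdot)$ depend only on $\epsilon$ and on the size bound $m$ below. They do not depend on the instance or the test.

**Lemma 4.** *The following hold for every $1\le l\le L$ and every constant $m$.*

1. *For every $(l-1)$-test $(S,Q)$ of size at most $m$ and every $Q_0\subseteq Q$,*
$$\mathcal E\big[\,|W_l(Q_0)-\lambda_l(Q_0)|\ \big|\ B_{l-1}(S,Q)\big]=o(1).$$
2. *For every $l$-test $(S,Q)$ of size at most $m$,*
$$\Pr[B_l(S,Q)]=(1+o(1))\,c(S)\,\phi_l(Q).$$

*Proof.* Statement 2 is trivially true for $l=0$. Assume it for $l-1$ and all constants $m$. We prove both statements for $l$ and all constants $m$.

*Statement 1.* Write $B=B_{l-1}(S,Q)$, $W=W_l(Q_0)$ and $\lambda=\lambda_l(Q_0)\le m$. Consider the chains of length $l$ with an end in $Q_0$. Call such a chain *clean* if it contains exactly one resource of the test, and *dirty* otherwise. Split $W=W_{\rm c}+W_{\rm d}$ accordingly. By Statement 2 of Lemma 3, the dirty chains have total mass at most $2m^2L\delta=o(1)$.

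Let $\nu$ be clean, with ends $r\in Q_0$ and $r'$. Add the nonempty proper prefixes of $\nu$ to $S$, and add $r'$ to $Q$. The result is an $(l-1)$-test of size at most $m+L$. Its event $B_\nu$ says exactly that $B$ occurs and $\nu$ is active. The induction hypothesis, applied to both tests, gives
$$\rho(\nu)\Pr[B_\nu\mid B]=(1+o(1))\,\rho(\nu)\,\mu(\nu^-)\,\phi_{l-1}(r')=(1+o(1))\frac{\mu(\nu)}{\phi_{l-1}(r)} .$$
Summing over the clean chains and using Statement 1 of Lemma 3, we obtain
$$\mathcal E[W_{\rm c}\mid B]=\lambda+o(1).\tag{3}$$

Now let $\nu$ be dirty, and let $\sigma$ be its longest prefix in $S\cup\{\emptyset\}$. For any set of chains, the probability that all of them are marked is at most the product of their values $\rho$, by Step 4(b). Apply this to $S$ together with the nonempty proper prefixes of $\nu$. It gives
$$\Pr[B\text{ occurs and }\nu\text{ is active}]\le\epsilon^{-2(m+L)}\,c(S)\,\frac{\mu(\nu^-)}{\mu(\sigma)} .$$
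The induction hypothesis gives $\Pr[B]\ge\frac12\epsilon^m c(S)$ for large $d$. Hence $\nu$ contributes $O(\mu(\nu)/\mu(\sigma))$ to $\mathcal E[W_{\rm d}\mid B]$. The chains with $\sigma=\emptyset$ contribute $o(1)$ in total, since the dirty mass is $o(1)$. For each of the at most $m$ other choices of $\sigma$, the total is $O(1/d)$ by Statement 3 of Lemma 3. Therefore
$$\mathcal E[W_{\rm d}\mid B]=o(1).\tag{4}$$

By (3) and (4), $\mathcal E[W\mid B]=\lambda+o(1)$. We have proved this uniformly for all $(l-1)$-tests of bounded size whose second component contains $Q_0$. So it also holds with $B_\nu$ in place of $B$, for every clean $\nu$. Thus
$$\mathcal E[W_{\rm c}^2\mid B]\le\mathcal E[W_{\rm c}W\mid B]=\sum_{\nu\text{ clean}}\rho(\nu)\Pr[B_\nu\mid B]\;\mathcal E[W\mid B_\nu]=\lambda^2+o(1).$$
Given $B$, the variance of $W_{\rm c}$ is therefore $o(1)$. Together with (3) and (4), this proves Statement 1.

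*Statement 2.* Let $S_l$ be the set of chains of length $l$ in $S$. Let $S'=S\setminus S_l$, and let $Q'$ consist of $Q$ and the ends of the chains in $S_l$. Then $(S',Q')$ is an $(l-1)$-test of size at most $2m$, and $B_l(S,Q)$ implies $B'=B_{l-1}(S',Q')$.

Fix an outcome of the first $l-1$ rounds in which $B'$ occurs. All chains in $S_l$ are then active. The event $B_l(S,Q)$ occurs if and only if they are all marked and no active chain with an end in $Q$ is marked. These requirements concern disjoint sets of chains, so the conditional probability is
$$\exp(-W_l(Q))\prod_{\nu\in S_l}\big(1-\exp(-\rho(\nu))\big).$$
Each factor of the product is $(1+o(1))\rho(\nu)$, because $\rho(\nu)=o(1)$. By Statement 1 and the bound $\lambda_l(Q)\le m$, the expectation of $\exp(-W_l(Q))$ given $B'$ is $(1+o(1))\exp(-\lambda_l(Q))$. Consequently,
$$\Pr[B_l(S,Q)]=(1+o(1))\,c(S')\,\phi_{l-1}(Q')\exp(-\lambda_l(Q))\prod_{\nu\in S_l}\rho(\nu).$$
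By Steps 2 and 3, the right side is $(1+o(1))\,c(S)\,\phi_l(Q)$. □

It remains to account for the collisions in Step 5. A chain of length at least 2 *succeeds* if both it and its parent are marked and isolated.

**Lemma 5.** *If $d_0$ is sufficiently large, every chain $\nu$ of length at least 2 succeeds with probability at least $(1-3\epsilon)\mu(\nu)$.*

*Proof.* First let $\nu$ be any chain, of length $l\ge1$. Statement 2 of Lemma 4, applied to the nonempty prefixes of $\nu$, shows that $\nu$ is marked with probability $(1+o(1))\mu(\nu)$.

Let $Q$ be the set of ends of $\nu$, and let $B$ be the event that $\nu$ is active. This is the event of an $(l-1)$-test, and $\rho(\nu)\Pr[B]=(1+o(1))\mu(\nu)$. Two marked chains with a common end must have been marked in the same round. So, by Statement 1 of Lemma 4,
$$\Pr[\nu\text{ is marked but not isolated}]\le\rho(\nu)\Pr[B]\;\mathcal E[W_l(Q)\mid B]\le(2\epsilon^3+o(1))\mu(\nu).\tag{5}$$

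Now let $l\ge2$. Whether $\nu^-$ is marked and whether it is isolated are decided before round $l$. Applying (5) to $\nu^-$, we see that the probability that $\nu$ is marked while $\nu^-$ is not isolated is at most
$$(2\epsilon^3+o(1))\,\mu(\nu^-)\,\rho(\nu)\le(2\epsilon+o(1))\mu(\nu).$$
Hence $\nu$ succeeds with probability at least $(1-2\epsilon-2\epsilon^3-o(1))\mu(\nu)$. □

## 5 Analysis of the Approximation Ratio

If a chain finishing with $(j,v),(i,u)$ succeeds, then $P_2$ gains the weight $w_{ij}(u,v)$. This weight is 0 when $u$ or $v$ is a copy. Two successful chains have no common end, so no weight is counted twice. Sum over the lengths $2,\dots,L$. Lemma 5, Statement 4 of Lemma 3, and Lemma 2 give, for large $d_0$,
$$\mathcal E[w(P_2)]\ge(1-3\epsilon)(L-1)\Big(1-\frac{L^2}{d}\Big)\frac hd\,(1-\beta)z\ge\frac{1-5\epsilon}{d}(1-\beta)z .$$
Here we used $(L-1)h=1-\epsilon-\epsilon^4$.

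If $\beta\le\epsilon$, this is at least $(1-6\epsilon)z/d$. If $\beta>\epsilon$ and $d_0\ge(27/\epsilon)^2$, Lemma 1 gives
$$\mathcal E[w(P_1)]\ge\frac{\epsilon z}{27\sqrt d}\ge\frac zd .$$
Since $z\ge w(\mathcal Opt)$, rescaling $\epsilon$ yields our first theorem.

**Theorem 1.** *For every constant $\epsilon>0$, there are a constant $d_0$ and a randomized polynomial-time algorithm for* MaxQAP *with nonnegative weights, and hence for* MPP, *whose expected ratio is at least*
$$\frac{1-\epsilon}{\max\{d(H),d_0\}} .$$

## 6 Optimality of the Approximation Ratio

A *game* with alphabet size $q$ is a bipartite multigraph in which each edge carries a constraint on the labels of its endpoints. The labels come from $\{1,\dots,q\}$. The *value* of the game is the largest fraction of constraints that one labeling satisfies.

**Lemma 6.** [11] *For every $\eta>0$, there are arbitrarily large constants $q$ for which it is NP-hard to distinguish games with alphabet size $q$ and value at least $1-\eta$ from those with value at most $q^{-1+\eta}$.*

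Edge weights in a game can be replaced by parallel edges with a vanishing change in value, so we have stated the lemma without them.

We sparsify the game by sampling, following [9]. We then use the sampled graph as the pattern and its label-extended graph as $G$, following [10]. The difficulty is that an embedding need not send a vertex to one of its own labels. In [10], such embeddings are ruled out by giving the pattern very large degrees, which we cannot afford. The next lemma shows that they gain only about one edge for each misplaced vertex. It is related to the robust asymmetry of random graphs [13], but we need this exact coefficient and must allow maps that are not injective.

For a map $g$ from a vertex set to itself, call $i$ *moved* if $g(i)\ne i$. Let $\mathrm{mv}(g)$ be the number of moved vertices.

**Lemma 7.** *Fix positive integers $D,q$ and a real $0<\eta<1$, and let $\gamma=\eta/(4D)$. Let $H$ be a random graph on a fixed set of $N$ vertices, with at most $DN$ edges. Suppose that every set $F$ of vertex pairs is contained in $E(H)$ with probability at most $N^{-(1-\gamma)|F|}$. Then the following holds with probability tending to 1 as $N\to\infty$. For every map $g:V(H)\to V(H)$ that is at most $q$-to-one, at most $\mathrm{mv}(g)+\eta N$ edges of $H$ have a moved endpoint and are mapped by $g$ onto edges of $H$.*

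*Proof.* Call a set $F$ of edges *admissible* for $g$ if each of them has a moved endpoint and is mapped onto an edge. The action of $g$ on unordered pairs may have cycles inside $F$. Such a cycle, of length $\ell$, is *straight* if $g^\ell$ fixes both endpoints of its pairs, and *twisted* if $g^\ell$ interchanges them. Let $\mathrm{cyc}(F)$ be the number of straight cycles in $F$. Let $\mathrm{cyc}(g)$ be the number of vertex cycles of $g$ of length at least 2.

We claim that, with probability tending to 1, all $g$ that are at most $q$-to-one and all $F$ admissible for $g$ satisfy
$$|F|-\mathrm{cyc}(F)\le \mathrm{mv}(g)-\mathrm{cyc}(g)+\eta N/2.\tag{6}$$

There are at most $8^NN^{a-a'}$ maps with $\mathrm{mv}(g)=a$ and $\mathrm{cyc}(g)=a'$. Indeed, specify the moved vertices, the periodic vertices, a set containing one representative of each nontrivial cycle, and the images of the other $a-a'$ moved vertices. The moved periodic vertices then form paths ending at the representatives. Closing these paths determines $g$.

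Fix $g$, and consider a candidate set $F$ with $|F\cup g(F)|\le DN$. Form the digraph on $F\cup g(F)$ with arcs $e\to g(e)$ for $e\in F$. Each weak component contains exactly one of the following: a pair outside $F$, a straight cycle, or a twisted cycle. Choose that pair, or a pair on that cycle, as its root. If $\kappa$ roots are of the first two kinds, then
$$|F\cup g(F)|=|F|-\mathrm{cyc}(F)+\kappa .$$

These $\kappa$ roots can be chosen in at most $N^{2\kappa}/\kappa!\le \exp(N)N^{\kappa}$ ways. A twisted root consists of two opposite vertices of an even cycle of $g$, so it is determined by one endpoint. Hence the twisted roots can be chosen in at most $2^N$ ways. We recover $F$ by searching backwards from the roots, specifying for each pair reached which of its at most $q^2$ preimages belong to $F$. This gives at most $2^{q^2DN}$ possibilities.

A candidate $F$ is admissible with probability at most $N^{\gamma DN-|F\cup g(F)|}$. So, for fixed values of $a,a',|F|,\mathrm{cyc}(F),\kappa$ that violate (6), the union bound is
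$$2^{O(N)}\,N^{a-a'+\kappa}\,N^{\gamma DN-|F|+\mathrm{cyc}(F)-\kappa}\le2^{O(N)}N^{-\eta N/4}.$$
There are only polynomially many such values. This proves the claim.

Assume that (6) holds for all $g$ and $F$. It suffices to show that $\mathrm{cyc}(F)\le\mathrm{cyc}(g)+\eta N/2$. Join a straight cycle $C$ of $F$ to a nontrivial cycle $Z$ of $g$ if $Z$ contains an endpoint of a pair in $C$. In that case $|Z|$ divides $|C|$. Every $C$ has a neighbor, because its pairs have moved endpoints. In particular, $|C|\ge2$.

Take a maximum matching in this bipartite graph, and let $k$ be the number of unmatched straight cycles. Then $k\ge\mathrm{cyc}(F)-\mathrm{cyc}(g)$. Let $\mathcal C$ and $\mathcal Z$ be the sets of straight cycles and vertex cycles reachable from the unmatched straight cycles by alternating paths. All neighbors of $\mathcal C$ lie in $\mathcal Z$, and the matching pairs $\mathcal Z$ with all but $k$ members of $\mathcal C$. Thus
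$$\sum_{C\in\mathcal C}(|C|-1)\ge\sum_{Z\in\mathcal Z}(|Z|-1)+k .$$
Let $g'$ be the permutation that agrees with $g$ on the cycles in $\mathcal Z$ and fixes all other vertices. It agrees with $g$ on all endpoints of $F'=\bigcup\mathcal C$, so $F'$ is admissible for $g'$. The two sums above are $|F'|-\mathrm{cyc}(F')$ and $\mathrm{mv}(g')-\mathrm{cyc}(g')$. Applying (6) to $g'$ and $F'$ gives $k\le\eta N/2$. □

We now describe the reduction. Fix a small constant $0<\eta\le\frac1{12}$. We treat two cases together.

*Case 1: The arboricity is bounded by $d\ge2$.* Let $D=d$ and $t=\lceil1/\eta\rceil$.

*Case 2: The degree is bounded by $\Delta\ge\eta^{-4}$.* Let $D=\lfloor(1-\eta)\Delta\rfloor$ and $t=1$.

Apply Lemma 6 with $\eta^2$ in place of $\eta$, choosing $q$ so that $q^\eta\ge4\exp(D)$. Let the game have $n$ edges. By replicating the edges, we may assume that $n$ is large. Let $K=n^{\lceil1/\gamma\rceil}$, with $\gamma$ as in Lemma 7.

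1. Make $K\deg(u)$ copies of each left vertex $u$ and $tK\deg(v)$ copies of each right vertex $v$. These $N=(1+t)Kn$ copies are the vertices of $H$.
2. Each right copy makes $D$ independent *draws*. A draw chooses a uniformly random game edge at the original vertex, and then a uniformly random copy of the left endpoint of that edge. It joins the two copies and carries the constraint of the game edge. (*Comment:* There are $M=DN\,t/(1+t)$ draws.)
3. Discard each draw that repeats an earlier pair. In Case 2, also discard all draws at a left copy that was hit more than $\Delta$ times. The remaining draws are the edges of $H$. (*Comment:* In Case 1, $H$ is a union of $d$ star forests. In Case 2, its maximum degree is at most $\Delta$.)
4. Let $G$ be the complete graph on $V(H)\times\{1,\dots,q\}$. Give $\{(i,a),(j,a')\}$ weight 1 if $\{i,j\}\in E(H)$ and the labels $a,a'$ satisfy its constraint. Give all other edges weight 0.

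**Lemma 8.** *For large $n$, the following hold.*

1. *If the game has value at least $1-\eta^2$, then with probability at least $\frac34$ some embedding has weight at least $(1-\eta)M$.*
2. *If the game has value at most $q^{-1+\eta^2}$, then with probability at least $\frac34$ every embedding has weight at most $(1+4\eta)N$.*

*Proof.* A draw selected uniformly from the $M$ draws yields a uniformly random game edge, together with independent uniform copies of its endpoints. We use this fact in both parts.

For Statement 1, give each copy the label of its original in an optimal labeling. The expected fraction of unsatisfied draws is at most $\eta^2$. The expected fraction of repeated draws is at most $D/K\le\eta^2$.

In Case 2, the number of hits on a left copy is a sum of independent indicators with mean $D\le(1-\eta)\Delta$. By Chebyshev's inequality, a given draw shares its left copy with at least $\Delta$ other draws with probability at most $1/(\eta^2\Delta)\le\eta^2$.

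By Markov's inequality, with probability at least $1-3\eta\ge\frac34$, at most $\eta M$ draws are unsatisfied or discarded. Mapping each copy $i$ with label $a$ to $(i,a)$ then gives the required embedding.

For Statement 2, let $s=q^{-1+\eta}$, and fix a labeling of some $k$ vertices of $H$. Let each game vertex take the label of a random copy, or an arbitrary label if that copy has none. This shows that the expected number of draws that have both endpoints labeled and are satisfied is at most $sM$. The draws are independent, so at least $k'$ of them are satisfied with probability at most
$$\frac{(sM)^{k'}}{k'!}\le\exp(M)\,s^{k'} .$$
Take $k'=\lceil k+3\eta N\rceil$. Since $k\le N$ and $\eta\le\frac13$, we have $q^ks^{k'}\le q^{-\eta N}$. Summing over all partial labelings bounds the failure probability by $2^N\exp(DN)\,q^{-\eta N}\le2^{-N}$. So, with probability tending to 1, for every $k$, every labeling of $k$ vertices satisfies at most $k+3\eta N$ edges among them.

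A given pair can be produced only by the $D$ draws of its right endpoint, and by each with probability at most $1/K$. Distinct pairs need distinct draws. Hence a set $F$ of pairs lies in $E(H)$ with probability at most $(D/K)^{|F|}$. For large $n$, our choice of $K$ gives $D/K\le N^{-(1-\gamma)}$, so Lemma 7 applies.

Assume that both conclusions hold, and write an embedding as $f(i)=(g(i),a(i))$. Since $f$ is injective, $g$ is at most $q$-to-one. An edge of $H$ that receives weight 1 is mapped by $g$ onto an edge of $H$. If neither endpoint is moved, the edge is also satisfied by the labels $a(i)$. Therefore
$$w(f)\le\big(N-\mathrm{mv}(g)+3\eta N\big)+\big(\mathrm{mv}(g)+\eta N\big)=(1+4\eta)N. \qquad\square$$

Suppose that an algorithm has expected ratio $(1+\epsilon)/d$ in Case 1, or $(2+\epsilon)/\Delta$ in Case 2. If $\eta$ is small enough in terms of $\epsilon$, this ratio times $(1-\eta)M$ is at least $(1+5\eta)N$. No embedding has weight more than $DN$. So, on an instance with optimum at least $(1-\eta)M$, the output exceeds $(1+4\eta)N$ with probability at least $\eta/D$. By Lemma 8, a constant number of runs distinguishes the two kinds of games with bounded error. This gives our second theorem.

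**Theorem 2.** *Assume $NP\not\subseteq BPP$, and let $\epsilon>0$. The following hold for* MPP, *even with bipartite patterns and weights in $\{0,1\}$.*

1. *For every fixed $d\ge2$, no randomized polynomial-time algorithm achieves an expected ratio of $(1+\epsilon)/d$ for patterns of arboricity at most $d$.*
2. *For every sufficiently large fixed $\Delta$, no such algorithm achieves an expected ratio of $(2+\epsilon)/\Delta$ for patterns of maximum degree at most $\Delta$.*

Recall that $d(H)$ is at most the arboricity of $H$ and at most $\lceil\Delta/2\rceil$. The two theorems therefore match.

**Corollary 1.** *Assume $NP\not\subseteq BPP$. For both* MPP *and* MaxQAP *with nonnegative weights, the supremum of the expected ratios achievable in randomized polynomial time is $(1-o(1))/d$ for patterns of arboricity at most $d$, and $(2\pm o(1))/\Delta$ for patterns of maximum degree at most $\Delta$. Here $d$ and $\Delta$ are constants, and $o(1)$ tends to 0 as they grow.*

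## References

1. Adams, W.P., Johnson, T.A.: Improved Linear Programming-Based Lower Bounds for the Quadratic Assignment Problem. DIMACS Series in Discrete Mathematics and Theoretical Computer Science, vol. 16 (1994)
2. Bateni, M., Charikar, M., Guruswami, V.: MaxMin Allocation via Degree Lower-Bounded Arborescences. In: STOC 2009 (2009)
3. Chen, Z.-Z., Tanahashi, R., Wang, L.: An Improved Randomized Approximation Algorithm for Maximum Triangle Packing. In: AAIM 2008. LNCS, vol. 5034, pp. 97–108 (2008). Journal version: Discrete Applied Mathematics 157 (2009); erratum, ibid. 158 (2010)
4. Feige, U., Feldman, M., Immorlica, N., Izsak, R., Lucier, B., Syrgkanis, V.: A Unifying Hierarchy of Valuations with Complements and Substitutes. In: AAAI 2015 (2015)
5. Hakimi, S.L.: On the Degrees of the Vertices of a Directed Graph. Journal of the Franklin Institute 279, 290–308 (1965)
6. Hassin, R., Rubinstein, S.: An Approximation Algorithm for Maximum Triangle Packing. Discrete Applied Mathematics 154, 971–979 (2006); erratum, ibid., 2620
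7. Kahn, J.: A Linear Programming Perspective on the Frankl–Rödl–Pippenger Theorem. Random Structures and Algorithms 8, 149–157 (1996)
8. Lawler, E.L.: The Quadratic Assignment Problem. Management Science 9, 586–599 (1963)
9. Lee, E., Manurangsi, P.: Hardness of Approximating Bounded-Degree Max 2-CSP and Independent Set on $k$-Claw-Free Graphs. In: ITCS 2024 (2024)
10. Makarychev, K., Manokaran, R., Sviridenko, M.: Maximum Quadratic Assignment Problem: Reduction from Maximum Label Cover and LP-Based Approximation Algorithm. In: ICALP 2010. Full version: arXiv:1403.7721 (2014)
11. Minzer, D., Zheng, K.Z.: Near Optimal Alphabet-Soundness Tradeoff PCPs. In: STOC 2024 (2024)
12. Nagarajan, V., Sviridenko, M.: On the Maximum Quadratic Assignment Problem. Mathematics of Operations Research 34, 859–868 (2009)
13. O'Donnell, R., Wright, J., Wu, C., Zhou, Y.: Hardness of Robust Graph Isomorphism, Lasserre Gaps, and Asymmetry of Random Graphs. In: SODA 2014 (2014)
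14. Rödl, V.: On a Packing and Covering Problem. European Journal of Combinatorics 6, 69–78 (1985)
15. Sherali, H.D., Adams, W.P.: A Hierarchy of Relaxations between the Continuous and Convex Hull Representations for Zero-One Programming Problems. SIAM Journal on Discrete Mathematics 3, 411–430 (1990)
16. Wang, C., Yu, D., Yu, W.: A $(3/2+\varepsilon)$-Approximation for Weighted 3-Set Packing. arXiv:2611.28541 (2026)
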